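# Dense sensor networks with identical encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ equally spaced sensors can describe a stationary Gaussian field on $[0,1]$, with a given mean square distortion, at a sum rate that does not grow with $N$. The known schemes give different sensors different codebooks or time slots. We ask how long a block is needed when every sensor must apply the same map to its block of $m$ samples. The field has unit variance, and its autocorrelation $\rho$ is continuous, non-increasing near $0$ and less than $1$ on $(0,1]$. The distortion is fixed in $(0,1)$.

If the common map is followed by ideal Slepian–Wolf coding, the least sum rate is $\Theta(1+\frac{\log N}{m})$, even when the map is designed for the given $N$. For a Gauss–Markov field, with $m\to\infty$ and $m=o(\log N)$, we find the exact leading constant. It is attained by sensors that wake up at random.

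If the common map is the entire fixed-rate encoder, a bounded sum rate needs a blocklength of order at least $N$, and order $N\log N$ always suffices. Order $N$ suffices if $\liminf_{\tau\downarrow0}\frac{1-\rho(n\tau)}{1-\rho(\tau)}>1$ for some $n$, because the sensors can then take their identities from the field itself. For convex $\rho$ this condition is also necessary, and there is a convex $\rho$ that needs order $N\log N$.

## 1 Introduction

Consider a large number of sensors that measure a random field along a line segment and report to a fusion center. Neighboring sensors see nearly the same values, so one hopes that the total data rate stays bounded as sensors are added.

Marco, Duarte-Melo, Liu and Neuhoff [2] showed that this fails if all sensors use one fixed scalar quantizer, even with Slepian–Wolf coding. Marco and Neuhoff [3] extended this result and bounded the growth from above. For a uniform quantizer and a Gauss–Markov field their bound has order $\sqrt N\log N$. In both works the quantizer is held fixed as $N$ grows.

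Kashyap, Lastras-Montaño, Xia and Liu [1] gave two schemes whose sum rate is bounded. The first is a distributed vector quantizer, studied further by Neuhoff and Pradhan [4]. The second uses scalar quantizers and lets synchronized sensors take turns, at the cost of a delay linear in $N$.

Both schemes also drop another feature of [2]: the sensors no longer run the same program. Each is given its own codebook or its own turn. The value of such diversity is stressed in [5], where it is supplied by dithers. Identical encoders were studied by Chen and Berger [6], for two terminals and unbounded blocklength. The following question seems not to have been asked. *If all $N$ sensors are identical, how long a block do they need in order to keep the sum rate bounded?*

We state the problem in Section 1.1. Section 2 answers the question for a common quantizer followed by Slepian–Wolf coding. Section 3 finds the leading constant for Gauss–Markov fields and large quantizer dimension. Section 4 treats a common fixed-rate encoder with no further coding. Examples are in Section 5 and concluding remarks in Section 6.

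### 1.1 Problem statement

#### 1.1.1 Model for the field

The snapshots $X^{(1)},X^{(2)},\dots$ are independent copies of a measurable, centered, stationary Gaussian process $X$ on $\mathbb R$, with unit variance and autocorrelation $\rho$. We write $v=1-\rho$, so that $E(X(s+\tau)-X(s))^2=2v(\tau)$. Throughout the paper we assume the following.

1. $\rho$ is continuous.
2. $\rho$ is non-increasing on some interval $[0,\theta]$. We take $0<\theta\le\frac12$ small enough that $\rho(\theta)>0$.
3. $\rho(\tau)<1$ for $0<\tau\le1$.

The first two assumptions are those of [1]. The third excludes fields that are constant or have a period of at most $1$.

#### 1.1.2 Assumptions on the sensors

Sensor $k$ is at $s_k=\frac{2k-1}{2N}$. Let $\mathbf X(s)=(X^{(1)}(s),\dots,X^{(m)}(s))$ and $\mathbf X_k=\mathbf X(s_k)$. All sensors apply one measurable map $f:\mathbb R^m\to\{1,\dots,q\}$, and we write
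$$Y_k=f(\mathbf X_k),\qquad Y=(Y_1,\dots,Y_N).$$
The map may depend on $N$ and $\rho$, but not on $k$. As in [1], the fusion center knows which sensor produced each output. In the proofs we define $Y_k$ for all integers $k$, which gives a stationary sequence.

#### 1.1.3 Error criterion

From $Y$ the fusion center forms a reconstruction $\tilde{\mathbf X}(s)$. For a fixed $D\in(0,1)$ we require
$$J=\frac1m\int_0^1E\|\mathbf X(s)-\tilde{\mathbf X}(s)\|^2\,ds\le D .$$

#### 1.1.4 Sum rate

We count the rate in two ways. In the first, which is that of [2], the outputs are compressed by an ideal Slepian–Wolf code. Nothing restricts this lossless stage. The least sum rate is
$$R_N(m,D)=\inf\{H(Y)/m:\ J\le D\}.$$

In the second, which is that of [1], the outputs are sent as they are. The sum rate is $\frac Nm\log q$ and the delay is $m$. We write $m_N(\bar R,D)$ for the least $m$ at which $J\le D$ is possible with $\frac Nm\log q\le\bar R$.

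Logarithms are natural. Constants, including the threshold in "for large $N$", never depend on $N$, $m$ or $f$.

### 1.2 Contributions

1. We prove that $R_N(m,D)=\Theta(1+\frac{\log N}{m})$ (Theorem 1). Thus the best common scalar quantizer costs $\Theta(\log N)$. A quantizer dimension of order $\log N$ is necessary and sufficient for a bounded sum rate.
2. For Gauss–Markov fields we prove that $R_N(m,D)\sim\kappa(D)\frac{\log N}{m}$ when $m\to\infty$ and $m=o(\log N)$ (Theorem 2). Here $\kappa(D)$ is the intensity at which Poisson sampling gives distortion $D$.
3. For a large enough constant $\bar R$, the delay $m_N(\bar R,D)$ lies between the orders $N$ and $N\log N$, and both occur (Theorem 3). We give a condition for linear delay which is sufficient in general and necessary for convex $\rho$.

## 2 Identical quantizers with distributed coding

### 2.1 Encoding and decoding

Identical devices are commonly told apart by private coin tosses [7]. Our sensors have no coins, but they can simulate them. The following lemma is proved in the Appendix.

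**Lemma 1.** *Fix $N$, $m$, $q$ and $\epsilon>0$. Suppose that sensor $k$ outputs $f(\mathbf X_k,\omega_k)\in\{1,\dots,q\}$, where the $\omega_k$ are i.i.d. uniform on $[0,1]$ and independent of the field. Then some deterministic common map with the same $m$ and $q$ has output entropy and distortion within $\epsilon$ of those of this scheme.*

Let $\Pi$ be a Poisson process of intensity $K$ on $[0,1]$, independent of the field, and put
$$\Delta(K)=E\int_0^1\operatorname{Var}\big(X(s)\mid \Pi,\ (X(t))_{t\in\Pi}\big)\,ds .$$
We have $\Delta(0)=1$, and $\Delta(K)\to0$ as $K\to\infty$ because $\rho$ is continuous. Superposing an independent Poisson process shows that $\Delta$ is non-increasing and 1-Lipschitz. It is strictly decreasing, since with positive probability the added points are the only ones. Let $\kappa(D)$ be the solution of $\Delta(\kappa)=D$.

**Proposition 1.** *For each $K>\kappa(D)$ there is a constant $C$ such that $R_N(m,D)\le K\frac{\log N}{m}+C$ for all $m$ and all large $N$.*

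*Proof:* Each sensor wakes up independently with probability $1-e^{-K/N}$. An awake sensor applies a $q_0$-level scalar quantizer $Q$ to its $m$ samples and outputs the results. The others output a blank. The binary entropy of $p$ is at most $p\log(e/p)$, so
$$H(Y)\le K\log(eN/K)+Km\log q_0 .$$

We may take the awake sensors to be those whose cells $[\frac{k-1}N,\frac kN)$ meet $\Pi$. Given the awake set, $\Pi$ is independent of the field, so revealing $\Pi$ does not change the minimum error.

Fix $\Pi$. In the best linear estimator based on $(X(t))_{t\in\Pi}$, replace each $X(t)$ by the quantized sample of the nearest sensor. As $N$ grows and $Q$ is refined, these samples converge to $X(t)$ in mean square. The minimum error given $\Pi$ is at most $1$, so Fatou's lemma gives $\limsup J\le\Delta(K)<D$. Snapshots are decoded separately, so this does not depend on $m$. Fix a fine enough $Q$ and apply Lemma 1. ◇

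### 2.2 Sum rate

Let $a^*$ be a most likely value of $Y_1$, and let $p^*$ be its probability. Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $tI$. Expanding the indicator of each cell of $f$ in Hermite polynomials [8, Ch. 11] gives
$$P(f(Z)=f(Z'))=\Psi(t)=\sum_{j\ge0}w_jt^j,\tag{1}$$
where $w_j\ge0$, $\sum_jw_j=1$ and $w_0=\sum_aP(Y_1=a)^2\le p^*$.

The divergence found in [2], [3] arises because the outputs locate a threshold crossing. A map that depends on $N$ has no fixed thresholds. The next lemma replaces that argument by one that is uniform in $f$.

**Lemma 2.** *Let $p_{\rm nc}$ be the probability that $Y_1,\dots,Y_N$ are not all equal. Then*
$$H(Y)\ge\big(p_{\rm nc}-O(N^{-1/4})\big)\log\lfloor N^{1/4}\rfloor .$$

*Proof:* Put $k_0=\lfloor N^{1/4}\rfloor$. Suppose that a word $y$ has $P(Y=y)>1/k_0$. By stationarity, the events $\{(Y_{t+1},\dots,Y_{t+N})=y\}$, $0\le t<k_0$, cannot be pairwise disjoint. Hence $y$ has a period $k<k_0$, meaning that $y_j=y_{j+k}$ for $j\le N-k$.

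Every other word has $-\log P(Y=y)\ge\log k_0$. It therefore suffices to show that $Y$ is non-constant with a period less than $k_0$ only with probability $O(N^{-1/4})$.

Let $r(j)=P(Y_0=Y_j)=\Psi(\rho(j/N))$. This function is even, and it is non-increasing for $0\le j\le\theta N$. Its total variation on $|j|\le\theta N$ is thus at most $2$.

Let $F_j\in\mathbb R^q$ be the unit coordinate vector indexed by $Y_j$, and let $n=\lfloor\theta N/k_0\rfloor$. For $1\le t<k<k_0$ put
$$S_{t,k}=\frac1n\sum_{j=0}^{n-1}(F_{t+jk}-F_{t+1+jk}).$$
Expanding the square gives
$$E\|S_{t,k}\|^2\le\frac1n\sum_{|j|<n}\big|2r(jk)-r(jk-1)-r(jk+1)\big|\le\frac2n .$$
The last step holds because, for $k\ge2$, no increment of $r$ is used twice.

If $Y$ is non-constant with period $k$, then $Y_t\ne Y_{t+1}$ for some $t<k$, and then $\|S_{t,k}\|^2=2$. By Markov's inequality and a union bound, this has probability at most $k_0^2/n=O(N^{-1/4})$. ◇

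**Theorem 1.** *There are constants $c,C>0$, depending only on $\rho$ and $D$, such that for all $m\ge1$ and all large $N$,*
$$c\Big(1+\frac{\log N}m\Big)\le R_N(m,D)\le C\Big(1+\frac{\log N}m\Big).$$

*Proof:* The upper bound is Proposition 1. Suppose now that $J\le D$. At some point $s$ the error per snapshot is at most $D$, so
$$H(Y)\ge I(\mathbf X(s);Y)\ge\tfrac m2\log\tfrac1D .$$
By Lemma 2 it remains to bound $p_{\rm nc}$ away from zero.

Comparing two sensors $\lfloor\theta N\rfloor$ places apart, (1) gives
$$p_{\rm nc}\ge1-\Psi(\rho(\theta/2))\ge v(\theta/2)(1-p^*).$$
Hence the event $\mathcal E=\{Y\ne(a^*,\dots,a^*)\}$ satisfies
$$P(\mathcal E)\le p_{\rm nc}+1-p^*\le p_{\rm nc}\big(1+1/v(\theta/2)\big).$$

The complement of $\mathcal E$ is a single value of $Y$. If $P(\mathcal E)\le\frac12$, then for each $Z=X^{(i)}(s)$,
$$E\big(E[Z\mid Y]\big)^2\le E[Z^21_{\mathcal E}]+\frac{(E[Z1_{\mathcal E}])^2}{1-P(\mathcal E)}\le2E[Z^21_{\mathcal E}]\le2\sqrt{3P(\mathcal E)} .$$
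The average of the left side over $i$ and $s$ is at least $1-D$. So in all cases $P(\mathcal E)\ge(1-D)^2/12$, which bounds $p_{\rm nc}$ from below. ◇

*Note:* A common clock alone does not remove the logarithm. Suppose that all sensors use the same scalar quantizer at each time, but that it changes with time. Entropies add over snapshots, and a fraction at least $\frac{1-D}{1+D}$ of the snapshots have distortion at most $\frac{1+D}2$. The sum rate is therefore still $\Omega(\log N)$. The scalar scheme of [1] escapes this bound because different sensors act at different times.

## 3 Comparison with Poisson sampling

Randomly placed samples are less useful than equally spaced ones. One might hope that a well-designed common map could use the correlation of the field to space the awake sensors more evenly. We show that for large $m$ this is impossible for the Gauss–Markov field
$$\rho(\tau)=e^{-\lambda|\tau|},\qquad\lambda>0,$$
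which is the field considered throughout this section.

### 3.1 Runs of equal outputs

For an interval $I$, let $V(I)$ be the event that all of the $N$ sensors that lie in $I$ output $a^*$.

**Lemma 3.** *For each $K>0$ there is a sequence $\epsilon_N\to0$ with the following property. If $H(Y)\le K\log N$, then $P(V(I))\ge e^{-K|I|}-\epsilon_N$ for every interval $I\subseteq[0,1]$.*

*Proof:* Put $\eta=H(Y)/N$. The sequence $(\mathbf X_k)$ is a Markov chain. Splitting $Y_1,\dots,Y_{Nn}$ into $N$ blocks of length $n$, and also into $n$ blocks of length $N$, gives
$$N\,H(Y_1,\dots,Y_n\mid\mathbf X_0)\le H(Y_1,\dots,Y_{Nn})\le nH(Y).$$
Therefore
$$H(Y_1,\dots,Y_n\mid\mathbf X_0)\le n\eta .\tag{2}$$

We use the spectral representation of exit times of reversible chains (see [9]). The transition operator $U$ is self-adjoint on Gaussian $L^2$, with eigenvalues $e^{-j\lambda/N}$, $j\ge0$. Let $P_a$ be multiplication by the indicator $1_a$ of $\{f=a\}$. Then $A=\sum_aP_aUP_a$ is self-adjoint with spectrum in $[0,1]$.

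Let $T$ be the first $k\ge1$ with $Y_k\ne Y_0$. Then $P(T>k\mid\mathbf X_0)=A^k1$, and so
$$u(k):=P(T>k)=\int_{[0,1]}t^k\,\mu(dt)\tag{3}$$
for a probability measure $\mu$.

*Step 1: early changes are rare.* Since $-\log p\ge1-p$ and $U^2\le U$, (2) gives
$$\eta\ge H(Y_1\mid\mathbf X_0)\ge1-\sum_a\|U1_a\|^2\ge1-\sum_a\langle1_a,U1_a\rangle=1-u(1).$$
A union bound then gives $1-u(k)\le k\eta$.

*Step 2: one symbol dominates.* We use the rotation argument of Kindler and O'Donnell [10]. Let $\varphi=\arccos e^{-\lambda/N}$ and $L=\lceil\pi/(2\varphi)\rceil=O(\sqrt N)$. Join independent standard Gaussian vectors $Z,Z'$ by the points
$$Z\cos\tfrac{j\pi}{2L}+Z'\sin\tfrac{j\pi}{2L},\qquad0\le j\le L .$$
By (1), $f$ changes at each step with probability at most $1-\Psi(\cos\varphi)=1-u(1)$. Hence
$$1-p^*\le1-w_0\le L\eta=O\big(H(Y)/\sqrt N\big).\tag{4}$$

*Step 3: a late change costs $\log N$.* Let $p_k=P(T=k\mid\mathbf X_0)=(A^{k-1}-A^k)1$. Since $t^{k-1}(1-t)\le1/k$ on $[0,1]$, we have $Ep_k^2\le1/k^2$.

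Take $k_0=\lceil N/\log^2N\rceil$ and $n>k_0$, and let $\beta=P(k_0<T\le n)$. By (2) and Jensen's inequality, with sums over $k_0<k\le n$,
$$n\eta\ge\sum_kE\Big[p_k\log\frac1{p_k}\Big]\ge\beta\log\frac{\beta}{\sum_kEp_k^2}\ge\beta\log(\beta k_0)\ge\beta\log k_0-1 .$$
(The resulting bound is trivial if $\beta=0$.) Together with Step 1 and $\eta\le K\frac{\log N}N$, this gives, for every $n\le N$,
$$1-u(n)\le k_0\eta+\frac{n\eta+1}{\log k_0}\le\frac{Kn}N+\delta_N,$$
where $0<\delta_N\to0$ depends only on $K$ and $N$.

*Step 4.* Take $n=\lceil N\sqrt{\delta_N}\rceil$. Then $n/N\to0$ and $1-u(n)\le(K+\sqrt{\delta_N})n/N$. By (3) and Jensen's inequality, $u(jn)\ge u(n)^j$. Since $I$ contains at most $|I|N+1$ sensors,
$$P(V(I))\ge\Big(1-(K+\sqrt{\delta_N})\frac nN\Big)^{|I|N/n+1}-(1-p^*).$$
The first term tends to $e^{-K|I|}$ uniformly in $I$, and $1-p^*$ tends to zero by (4). ◇

*Note:* Inequality (4) holds for every $f$. For this field, any fixed quantizer with $p^*<1$ therefore has sum rate $\Omega(\sqrt N)$. Designing the quantizer for $N$ reduces this to $\Theta(\log N)$.

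### 3.2 Error analysis

**Theorem 2.** *Let $\rho(\tau)=e^{-\lambda|\tau|}$ and $\epsilon>0$. There are constants $m_0$ and $C$ such that for all $m\ge m_0$ and all large $N$,*
$$(\kappa(D)-\epsilon)\frac{\log N}m\le R_N(m,D)\le(\kappa(D)+\epsilon)\frac{\log N}m+C .$$
*In particular, $R_N(m,D)\sim\kappa(D)\frac{\log N}m$ if $m\to\infty$ and $m=o(\log N)$.*

*Proof:* The upper bound is Proposition 1. For the lower bound, fix $0<K<\kappa(D)$, so that $\Delta(K)>D$, and suppose that $H(Y)\le K\log N$. We show that $J>D$ when $m$ and $N$ are large.

Fix $s\in(0,1)$ that is not a sensor location. For $x,y\ge0$, let $\phi(x,y)$ be the variance of $X(s)$ given the field on $[0,1]\setminus(s-x,s+y)$. By the Markov property,
$$\phi(x,y)=\frac2{\alpha_-(x)+\alpha_+(y)} .\tag{5}$$
Here $\alpha_-(x)=\coth\lambda x$ for $x\le s$ and $\alpha_+(y)=\coth\lambda y$ for $y\le1-s$. Beyond these ranges each equals $1$.

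Let $\mathcal G=\{0,h,2h,\dots,1\}$, with $1/h$ an integer. Let $L_-$ be the largest $x\in\mathcal G$ for which $V([s-x,s])$ occurs, and let $L_+$ be the largest $y\in\mathcal G$ for which $V([s,s+y])$ occurs.

On the event $\{L_-=x,\ L_+=y\}$, all sensors in $(s-x,s+y)$ output $a^*$. On this event, therefore, $\tilde{\mathbf X}(s)$ coincides with a function $G_{xy}$ of the field on $[0,1]\setminus(s-x,s+y)$. Given that part of the field, $\mathbf X(s)-G_{xy}$ is Gaussian with covariance $\phi(x,y)I$. Whatever its mean, its squared norm is stochastically at least $\phi(x,y)\chi_m^2$. Hence
$$E\Big(\phi(x,y)-\tfrac1m\|\mathbf X(s)-G_{xy}\|^2\Big)_+\le E\big|1-\chi^2_m/m\big|\le\sqrt{2/m}.$$
Summing over the pairs $(x,y)$ gives
$$\tfrac1mE\|\mathbf X(s)-\tilde{\mathbf X}(s)\|^2\ge E\phi(L_-,L_+)-|\mathcal G|^2\sqrt{2/m}.\tag{6}$$

The function $2/(\alpha_-+\alpha_+)$ has a positive mixed derivative, and $\alpha_-,\alpha_+$ are non-increasing. So the mixed differences $c_{xy}$ of $\phi$ on the grid are nonnegative. Since $\phi$ vanishes when $x=0$ or $y=0$, they sum to $\phi(1,1)=1$, and
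$$E\phi(L_-,L_+)=\sum_{x,y\in\mathcal G\setminus\{0\}}c_{xy}\,P\big(V([s-x,s+y])\big).$$

Define $L'_\pm$ in the same way as $L_\pm$, with $V(I)$ replaced by $\{\Pi\cap I=\emptyset\}$. The same identity holds for $L'_\pm$, and this event has probability $e^{-K|I\cap[0,1]|}$. By Lemma 3 and (6),
$$J\ge\int_0^1E\phi(L'_-,L'_+)\,ds-\epsilon_N-|\mathcal G|^2\sqrt{2/m}.$$
As $h\to0$, the integral tends to $\Delta(K)$, by (5), the Markov property and bounded convergence. Choose $h$ so that the integral exceeds $D$, and then take $m$ and $N$ large. ◇

## 4 Fixed-rate coding

We now remove the Slepian–Wolf stage. Since $D<1$ forces $q\ge2$,
$$m_N(\bar R,D)\ge N\log2/\bar R.\tag{7}$$
The scheme of [1, Section 4] attains this order by assigning a time slot to each sensor. An identical sensor could choose a slot at random, but announcing its choice takes about $\log N$ nats. With linear delay it may send only $O(1)$ nats in the whole block.

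The announcement can be avoided under the following condition:
$$\liminf_{\tau\downarrow0}\frac{v(n\tau)}{v(\tau)}>1\quad\text{for some integer }n\ge2.\tag{P}$$
It holds whenever $v(\tau)$ lies, near $0$, between two constant multiples of one positive power of $\tau$.

**Theorem 3.** *There is a constant $\bar R_0$, depending only on $\rho$ and $D$, for which the following hold.*

*(a) If $\bar R\ge\bar R_0$, then $m_N(\bar R,D)=O(N\log N)$.*

*(b) If $\bar R\ge\bar R_0$ and (P) holds, then $m_N(\bar R,D)=\Theta(N)$.*

*(c) If $\rho$ is convex on $[0,\infty)$ and $m_N(\bar R,D)=O(N)$ for some $\bar R$, then (P) holds.*

*(d) For $\rho(\tau)=1-1/\log(e+1/|\tau|)$, we have $m_N(\bar R,D)=\Omega(N\log N)$ for every $\bar R$.*

### 4.1 Encoding and decoding

Choose $\theta_1\in(0,\theta]$ and a $q_0$-level quantizer $Q$, with levels at the cell centroids, so that
$$E\big(X(s)-Q(X(t))\big)^2\le D/2\qquad\text{whenever }|s-t|\le\theta_1 .$$
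Choose $K\ge1$ with $e^{-K\theta_1/4}\le D/32$. Put $M=\lceil N/K\rceil$ and $\bar R_0=K(1+\log q_0)$.

The block contains $M$ slots of $B$ snapshots each. Each sensor selects a slot, independently of these snapshots, and sends its $B$ quantized samples from that slot. It also sends a header of at most $B$ nats, from which the fusion center guesses the slots. The sum rate is at most $\bar R_0$.

To reconstruct slot $i$ at the point $s$, the fusion center copies the values of the first sensor within $\theta_1$ of $s$ whose guessed slot is $i$. If there is none, it outputs $0$. Call it a *failure* if there is no such sensor or if the guess for that sensor is wrong. In both constructions below, the guesses are independent of the snapshots in the slots. Since $EQ(X(t))^2\le1$, the error per snapshot is at most
$$D/2+4P(\text{failure}).\tag{8}$$

*Proof of (a):* Each sensor chooses a uniformly random slot and sends its number as the header, with $B=\lceil\log N\rceil$. For large $N$, at least $\theta_1N/2$ sensors lie within $\theta_1$ of $s$, and $M\le2N/K$. So the failure probability is at most
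$$(1-1/M)^{\theta_1N/2}\le e^{-K\theta_1/4}\le D/32.\tag{9}$$
Thus $J<D$ with $m=MB=O(N\log N)$. Lemma 1 removes the coins. ◇

### 4.2 Taking names from the field

For part (b) we add a constant number $d$ of pilot snapshots at the start of the block. The *name* of sensor $k$ is
$$C_k=\big(\lfloor X^{(1)}(s_k)/\delta\rfloor,\dots,\lfloor X^{(d)}(s_k)/\delta\rfloor\big)\in\mathbb Z^d .$$
The names form a walk on $\mathbb Z^d$. We choose $\delta$ so that its steps are short, which makes it cheap to describe. We choose $d$ so that it rarely revisits a point, which makes most names distinct.

The names are conveyed by random binning. Unlike in the usual Slepian–Wolf argument [11], all sensors share one binning function and the number of bins is a constant.

**Lemma 4.** *Assume (P) and let $\epsilon>0$. There are constants $d$ and $q_1$, and a step $\delta=\delta(N)$, with the following property. Let $g:\mathbb Z^d\to\{1,\dots,q_1\}$ have i.i.d. uniform values, independent of the field. From $g$ and $(g(C_k))_{k\le N}$ one can form estimates $\hat C_k$ such that, for large $N$, with probability at least $1-3\epsilon$,*

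1. *at most $\epsilon N$ sensors share their name with another sensor, and*
2. *$\hat C_k\ne C_k$ for at most $2\epsilon N$ sensors.*

*Proof:* By (P), there are $\gamma>0$ and $\theta'\in(0,\theta]$ such that $v(n\tau)\ge n^\gamma v(\tau)$ whenever $0<n\tau\le\theta'$. We iterate this, and use that $v$ is monotone on $[0,\theta']$ and bounded away from zero on $[\theta',1]$. This gives a constant $c_0>0$ with
$$v(k/N)\ge c_0k^\gamma v(1/N),\qquad1\le k\le N,$$
for large $N$. Take $d=\lceil4/\gamma\rceil$ and $\delta=\zeta\sqrt{v(1/N)}$, where $\zeta>0$ is a small constant.

The difference $X(s_j)-X(s_k)$ is Gaussian with variance $2v(|j-k|/N)$. Hence for $j\ne k$,
$$P(C_j=C_k)\le P\big(|X(s_j)-X(s_k)|<\delta\big)^d\le(\zeta^2/c_0)^{d/2}\,|j-k|^{-2}.$$
For small $\zeta$ the sum over $j\ne k$ is at most $\epsilon^2$. By Markov's inequality, property 1 then fails with probability at most $\epsilon$.

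Next, $E\|C_{k+1}-C_k\|_1\le d(1+\sqrt2/\zeta)$. The triangle inequality gives $v(1/N)\ge v(1)/N^2$, so $E\|C_1\|_1\le d(1+1/\delta)=O(N)$. Hence there is an integer constant $A_1$ such that, with probability at least $1-\epsilon$, the sequence of names lies in
$$\mathcal L=\Big\{c\in(\mathbb Z^d)^N:\ \|c_1\|_1+\sum_{k<N}\|c_{k+1}-c_k\|_1\le A_1N\Big\}.$$
Counting signs and magnitudes gives
$$|\mathcal L|\le2^{dN}\binom{A_1N+dN}{dN}\le2^{(A_1+2d)N}.$$
Let $\hat C$ be the first sequence in $\mathcal L$ that matches all the received bins. If there is none, let $\hat C$ be a fixed sequence.

Condition on a true sequence $c\in\mathcal L$ with property 1. Let $c'\in\mathcal L$ differ from $c$ in more than $2\epsilon N$ places, and form the graph on $\mathbb Z^d$ with an edge $\{c_k,c_k'\}$ for each such place. By property 1, these edges touch at least $\epsilon N$ distinct vertices. The graph therefore contains a forest with at least $\epsilon N/2$ edges.

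The sequence $c'$ matches the bins only if $g$ agrees across every edge of this forest. This has probability at most $q_1^{-\epsilon N/2}$. Take $q_1\ge2^{2(A_1+2d+1)/\epsilon}$. By a union bound over $\mathcal L$, property 2 then fails with conditional probability at most $2^{-N}\le\epsilon$. ◇

*Proof of (b):* Apply Lemma 4 with $\epsilon\le\theta_1/12$ and $(3+2K)\epsilon\le D/32$. Let $\psi:\mathbb Z^d\to\{1,\dots,M\}$ have i.i.d. uniform values, independent of everything else. Sensor $k$ selects the slot $\psi(C_k)$ and sends the header $g(C_k)$, with $B=\lceil\log q_1\rceil$. The fusion center guesses $\psi(\hat C_k)$.

Fix $i$ and $s$, and condition on values of the pilots and of $g$ for which properties 1 and 2 hold. The probability that some misidentified sensor has guessed slot $i$ is at most $2\epsilon N/M\le2\epsilon K$. At least $\theta_1N-1-3\epsilon N\ge\theta_1N/2$ sensors within $\theta_1$ of $s$ are correctly identified and have distinct names. By (9), the probability that none of them selects slot $i$ is at most $D/32$.

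If neither event occurs, there is no failure. So
$$P(\text{failure})\le3\epsilon+2\epsilon K+D/32\le D/16 .$$
We reconstruct the pilots as zero. By (8), the distortion averaged over $g$ and $\psi$ is at most $3D/4+d/m$, where $m=d+MB=\Theta(N)$. For large $N$ this is less than $D$, so some fixed pair $g,\psi$ gives $J\le D$. The matching lower bound is (7). ◇

### 4.3 Bounding the delay

When (P) fails and $\rho$ is convex, there are arbitrarily large $N$ for which long runs of neighboring sensors are nearly exchangeable. Their outputs then convey little more than their histogram. To make this precise we use two known facts.

The first is Pólya's criterion [12, Ch. XV]. An even function or sequence that is nonnegative, non-increasing and convex on the nonnegative half-line is positive semidefinite.

The second concerns $m$ i.i.d. jointly Gaussian pairs $(\mathbf S,\mathbf X)$ with correlation coefficient $t$. For any function $W$ of $\mathbf X$,
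$$I(\mathbf S;W)\le t^2I(\mathbf X;W).\tag{10}$$
This follows by concavity of the logarithm from Oohama's inequality $e^{-2I(\mathbf S;W)/m}\ge1-t^2+t^2e^{-2I(\mathbf X;W)/m}$ ([13]; see also [14, Proposition 1]).

**Lemma 5.** *Let $\rho$ be convex on $[0,\infty)$. Put $b=\frac{\log(1/D)}{4\bar R}$ and $A_2=\lceil16/b^2\rceil$. Let $N$ be large, and suppose that a common map with $q$ values has $J\le D$ and $\frac Nm\log q\le\bar R$. If $n=A_2q^2$ is at most $N$, then*
$$1-\frac{v(1/N)}{v(n/N)}\ge\frac b4 .$$

*Proof:* An autocorrelation that is convex on $[0,\infty)$ is non-increasing and nonnegative there. Write $\rho_k=\rho(k/N)$, $v_k=1-\rho_k$ and $\sigma^2=2v_1-v_2\in[0,v_1]$.

The sequence $\rho_k-\sigma^21_{\{k=0\}}$ satisfies Pólya's criterion. So we may write $\mathbf X_k=\mathbf S_k+\mathbf Z_k$, where $\mathbf S=(\mathbf S_k)$ is a stationary Gaussian sequence and the $\mathbf Z_k$ are i.i.d. $\mathcal N(0,\sigma^2I)$, independent of $\mathbf S$.

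Take a point $s$ where the error per snapshot is at most $D$, and let $k$ be the nearest sensor. Then $\tilde{\mathbf X}(s)$ estimates $\mathbf S_k$ with error at most $D+o(1)$ per coordinate, and each coordinate has variance $1-o(1)$. For large $N$, therefore,
$$I(\mathbf S;Y)\ge\tfrac m4\log\tfrac1D\ge bN\log q .$$
The outputs are independent given $\mathbf S$. Also, the entropy per symbol of a stationary sequence does not increase with the length. Hence
$$b\log q\le\tfrac1NH(Y)-H(Y_1\mid\mathbf S_1)\le\tfrac1nH(Y_1,\dots,Y_n)-H(Y_1\mid\mathbf S_1).\tag{11}$$

The sequence $(\rho_k-\rho_n)_+$ also satisfies Pólya's criterion. So $\mathbf X_1,\dots,\mathbf X_n$ can be written as a common vector $\mathbf G\sim\mathcal N(0,\rho_nI)$ plus a stationary Gaussian sequence independent of $\mathbf G$. Given $\mathbf G$, the outputs $Y_1,\dots,Y_n$ have the same marginal law.

Let $\hat p$ be their empirical distribution. It takes at most $(n+1)^q$ values, and at most $e^{nH(\hat p)}$ words share each value [11]. By concavity of entropy,
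$$H(Y_1,\dots,Y_n)\le q\log(n+1)+nEH(\hat p)\le q\log(n+1)+nH(Y_1\mid\mathbf G).\tag{12}$$

The difference $H(Y_1\mid\mathbf G)-H(Y_1\mid\mathbf S_1)$ depends only on the laws of the pairs $(\mathbf G,\mathbf X_1)$ and $(\mathbf S_1,\mathbf X_1)$. To evaluate it, we may take $\mathbf G$, $\mathbf S_1-\mathbf G$ and $\mathbf X_1-\mathbf S_1$ independent, with variances $\rho_n$, $v_n-\sigma^2$ and $\sigma^2$ per coordinate. The difference is then $I(\mathbf S_1;Y_1\mid\mathbf G)$. By (10), applied conditionally on $\mathbf G$, it is at most
$$\Big(1-\frac{\sigma^2}{v_n}\Big)\log q\le2\Big(1-\frac{v_1}{v_n}\Big)\log q .$$

Combining this with (11) and (12), and using $\log q>\frac12$, we get
$$b\le\frac{2q\log(n+1)}n+2\Big(1-\frac{v_1}{v_n}\Big).$$
Since $\log(1+n)\le\sqrt n$, the first term on the right is at most $2/\sqrt{A_2}\le b/2$. ◇

*Proof of (c):* If $m=O(N)$ at sum rate at most $\bar R$, then $q$ is bounded. So $A_2q^2\le\bar n$ for a fixed integer $\bar n$. By Lemma 5,
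$$v(\bar n/N)\ge(1+b/4)\,v(1/N)$$
for all large $N$. For $\frac1{N+1}<\tau\le\frac1N$, monotonicity now gives $v(2\bar n\tau)\ge(1+b/4)\,v(\tau)$. This is (P). ◇

*Proof of (d):* Let $\ell(\tau)=\log(e+1/\tau)$. The inequality $(1/\ell)''\le0$ is equivalent to $(1+2e\tau)\ell(\tau)\ge2$. This follows from $\log(1+1/x)\ge\frac2{1+2x}$ with $x=e\tau$. Thus $\rho$ is convex on $[0,\infty)$. It is an autocorrelation by Pólya's criterion, and it satisfies assumptions 1–3. Moreover,
$$1-\frac{v(1/N)}{v(n/N)}=1-\frac{\log(e+N/n)}{\log(e+N)}\le\frac{\log n}{\log N}.$$
By Lemma 5, either $A_2q^2>N$ or $A_2q^2\ge N^{b/4}$. In both cases $\log q=\Omega(\log N)$, and so $m\ge N\log q/\bar R=\Omega(N\log N)$. ◇

## 5 Numerical examples

The two fields used as examples in [1] are the band-limited field, $\rho(\tau)=\operatorname{sinc}\tau$, and the Gauss–Markov field with $\lambda=1$. For these, $v(2\tau)/v(\tau)$ tends to $4$ and to $2$ respectively. Both satisfy (P), so identical encoders achieve a bounded sum rate with linear delay.

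For the Gauss–Markov field, $\Delta$ is explicit. Integrating (5) over the two end intervals and the interior gaps of $\Pi$ gives
$$\Delta(K)=e^{-K}+2K\int_0^1e^{-Kt}\Big(t-\frac{1-e^{-2\lambda t}}{2\lambda}\Big)dt+K^2\int_0^1(1-t)e^{-Kt}\Big(t\coth\lambda t-\frac1\lambda\Big)dt .$$
For $\lambda=1$ we find $\Delta(8)\approx0.102$, $\Delta(16)\approx0.048$ and $\Delta(32)\approx0.023$.

At the distortion $D=0.1$ used in [1], $\kappa(D)\approx8.1$. In the regime of Theorem 2, the best identical quantizers thus spend about $8.1\log N$ nats per block.

As $D\to0$, the formula gives $\kappa(D)\sim\frac{2\lambda}{3D}$. Equally spaced samples reach the same distortion with about $\frac{\lambda}{3D}$ points, which is half as many.

## 6 Conclusions

Identical sensors can keep the sum rate of a dense network bounded, but only by coding over blocks that grow with the network. With ideal Slepian–Wolf coding, the quantizer dimension must be of order at least $\log N$, and this order suffices. Without it, the delay lies between the orders $N$ and $N\log N$. Under condition (P), a constant number of snapshots gives most sensors distinct names, which the fusion center can learn at constant cost per sensor. The delay is then of the same order as with assigned time slots.

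We have not found the leading constant of $R_N(m,D)$ for a fixed $m$, in particular for scalar quantizers, or for fields that are not Markov. The necessity of (P) is proved only for convex $\rho$. The constants in Section 4 are large, and we have not tried to optimize them.

## Appendix: Proof of Lemma 1

Let $g:\mathbb Z\to[0,1]$ have i.i.d. uniform values, independent of the field. For $L>0$ define the common map
$$f_g(x)=f\big(x,g(\lfloor Lx_1\rfloor)\big).$$
Let $Y^g$ be its output word, and let $Y$ be the output word of the scheme with coins. Let $F(\mathbf X,y)$ be a function of the field and of a word, integrable for each $y$. Put $\Phi(g)=E[F(\mathbf X,Y^g)\mid g]$.

Take two independent copies of the field. By assumption 3, the $2N$ samples of their first snapshots are almost surely distinct. As $L\to\infty$, the probability that they give $2N$ distinct arguments of $g$ therefore tends to $1$. Given two such fields, the $2N$ values of $g$ are independent uniform coins.

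The function $\max_y|F(\mathbf X,y)|$ is integrable. Dominated convergence gives
$$E\Phi(g)\to EF(\mathbf X,Y),\qquad E\Phi(g)^2\to\big(EF(\mathbf X,Y)\big)^2 .$$
Hence $\Phi(g)\to EF(\mathbf X,Y)$ in probability.

Apply this to the indicators of the $q^N$ words, and to the integrated squared error of the given decoder. Entropy is continuous on a finite simplex. So for large $L$, some realization of $g$ has both entropy and distortion within $\epsilon$ of the original values. ◇
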